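# On the Leap Exponent for Learning Sparse Functions from Noiseless Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joshi, Misiakiewicz and Srebro showed that recovering the support of a junta from gradient queries on a loss $\ell$ takes $\Theta(d^k)$ queries, where $k$ is a leap exponent that depends on $\ell$. Their lower bound assumes a square-integrable likelihood ratio. This excludes noiseless continuous labels and, as we show, even nonlinear polynomial regression with Gaussian inputs and Gaussian noise. We determine when the assumption can be dropped.

For bounded queries of constant tolerance, losses obey a dichotomy. If the gradients form a universal Glivenko–Cantelli class, the leap exponent is correct for every junta. Otherwise, for every $k$, some junta of leap $k$ is learned with $O(\log d)$ queries, and this happens for a strictly convex analytic loss. For gradients of pseudo-dimension $V$, a case that includes the standard losses, $q$ queries of tolerance $\tau$ must satisfy $q/\tau^2\gtrsim(d/V)^k$. This bound is uniform in the link and optimal in $V$. We also find the exponent of unrestricted adaptive statistical queries for every junta. Finally, we construct losses whose exponents are given by Turán numbers and take every positive real value.

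## 1 Introduction

A growing body of work asks which structural properties of a target make it learnable by gradient methods. Sparse functions, or juntas, are a basic test case: the label depends on $P$ out of $d\gg P$ coordinates, and the difficulty is to find them. For correlation queries on the hypercube, the cost is governed by the *leap*, the number of new coordinates that must be found at once [ABM23].

Joshi, Misiakiewicz and Srebro [JMS24] extended this picture to all product distributions. They treat statistical queries ($\mathsf{SQ}$) [Kea98] and introduce Differentiable Learning Queries ($\mathsf{DLQ}_\ell$), which are gradients of a loss $\ell$ on an arbitrary model. Each query type has its own leap exponent $k$, and $q$ queries of tolerance $\tau$ require $q/\tau^2=\Omega(d^k)$.

Their matching upper bound holds for every junta. Their lower bound needs the law of the data to have a square-integrable density with respect to the product of its marginals. Once the inputs are continuous, this fails in very simple cases, such as

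$$
\begin{aligned}
y_1&=x_{s(1)}+\dots+x_{s(k)} \bmod 1, && x\sim\mathrm{Unif}([0,1)^d),\\
y_2&=x_{s(1)}x_{s(2)}+\mathsf N(0,1), && x\sim \mathsf N(0,I_d).
\end{aligned}
$$

For $\mathsf{SQ}$ some assumption is needed, since $O(\log d)$ unrestricted queries learn $y_1$ [VW19]. For gradient queries, [JMS24, Remark 3.2] states without proof that no assumption is needed when the loss is piecewise analytic. That statement turns out to be false. Which losses, then, obey the leap lower bound on every junta? We answer this question and three related ones.

*(a)* **A dichotomy for losses.** For bounded queries of constant tolerance, the lower bound holds for every junta if and only if the normalized gradients of $\ell$ form a universal Glivenko–Cantelli class. When they do not, juntas of arbitrarily large leap are learned with $O(\log d)$ queries (Theorem 3.1).

*(b)* **The full trade-off for standard losses.** If the gradients have pseudo-dimension $V$, then $q/\tau^2\ge (d/CP^3V)^k$ for every junta, with $C$ an absolute constant. The power of $V$ is optimal. Under the $L^2$ normalization of [JMS24], the bound survives for all links with a given label law exactly when one explicit integral is finite (Theorem 3.2).

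*(c)* **The $\mathsf{SQ}$ exponent of every junta.** Some coordinates are *exposed* by the label and cost only $O(\log d)$ queries. The exponent is the leap computed with these coordinates given for free (Theorem 3.4).

*(d)* **Non-integer exponents.** For every Turán problem on $k$-uniform hypergraphs, there is a loss for which a fixed junta of leap $k$ has complexity $\tilde\Theta(d^k/\mathrm{ex}(d))$. Every positive real exponent occurs (Theorem 3.5).

| | $\mathsf{DLQ}_{\ell_1}$, either normalization | $\mathsf{SQ}$, bounded queries | $\mathsf{SQ}$, $L^2$ normalization |
|---|---|---|---|
| $y_1$ (leap $k$) | $\Theta(d^k)$ | $O(\log d)$ | $O(\log d)$ |
| $y_2$ (leap $1$) | $\Theta(d)$ | $\Theta(d)$ | $O(\log d)$ |

*Table 1: Number of queries at small constant tolerance. The $\ell_1$ loss and $\mathsf{SQ}$ have the same leap exponent on both examples.*

The usual second-moment proof of $\mathsf{SQ}$ lower bounds expands a likelihood ratio, and here there may be none. We use two substitutes. The first is combinatorial. A query that rules out many supports must rule out a large sunflower of supports. Given the core of the sunflower, its petals produce independent labels, so the query would violate a uniform law of large numbers. The second substitute bounds the variance of a query over the supports by a weighted degenerate $U$-process. The tools are classical: the Erdős–Rado argument [ER60], chaining for $U$-processes [AG93], and van Handel's characterization of universal Glivenko–Cantelli classes [vH13].

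Earlier noise-free lower bounds concern other settings. Those of [SVWX17, VW19] treat particular families of networks and polynomials, with queries that are linear or Lipschitz in the label. The bound of [CGKM22] allows all queries, for networks built from discrete-valued functions. Closest in spirit, [DKRS23] removes the analogous $\chi^2$ assumption for non-Gaussian component analysis. That proof averages over a continuum of hidden subspaces. With finitely many supports, $y_1$ shows that the answer has to depend on the query class.

## 2 Setting

**Junta recovery.** We follow [JMS24]. The spaces $\mathcal X,\mathcal Y$ are Polish and all functions are Borel. A junta problem $\mu$ consists of a law $\mu_x$ on $\mathcal X$ and a link $\mu_{y|z}$, which is a Markov kernel from $\mathcal X^P$ to $\mathcal Y$. For injective $s:[P]\to[d]$, write $x_s=(x_{s(1)},\dots,x_{s(P)})$. Let $\mathcal D_s$ be the law of $(y,x)$ with $x\sim\mu_x^d$ and $y\sim\mu_{y|x_s}$. The learner knows $\mu$, queries $\mathcal D_{s_*}$, and must output $S_*=s_*([P])$. We always take $d\ge 2P$.

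Let $\rho$ be the joint law of $(y,z)$ and $\nu$ the law of $y$. For $A\subseteq[P]$, let $\rho_A$ be obtained from $\rho$ by resampling the coordinates $z_i$, $i\notin A$, independently. Assumption 2.1 of [JMS24] requires in particular that
$$\mathrm d\rho/\mathrm d\rho_\emptyset\ \text{ exists and lies in } L^2(\rho_\emptyset).\tag{1}$$
We make no such assumption.

**Queries.** A query is a function $\phi(y,x)$ of finite norm that is integrable under every $\mathcal D_s$. The answer is any number within $\tau\|\phi\|$ of $\mathbb E_{\mathcal D_{s_*}}\phi$. Learners are deterministic and must succeed for all valid answers. A non-adaptive learner fixes its queries in advance. We consider both norms discussed in [JMS24]:

- In the **$L^\infty$ model**, which is the usual $\mathsf{SQ}$ oracle, $\|\phi\|=\sup|\phi|$.
- In the **$L^2$ model**, used in their main theorem, $\|\phi\|$ is the norm in $L^2(\nu\otimes\mu_x^d)$.

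A learner for the first model also works in the second.

$\mathsf{SQ}$ allows all queries. For a loss $\ell:\mathbb R^r\times\mathcal Y\to\mathbb R$, $\mathsf{DLQ}_\ell$ allows the queries
$$\phi(y,x)=\langle v(x),\nabla\ell(u(x),y)\rangle .$$
Here $u(x)$ is the output of a model and $v(x)$ is its derivative in one parameter. The *test functions* are $\Psi_{\mathsf{SQ}}=L^2(\nu)$ and $\Psi_\ell=\{\langle v,\nabla\ell(u,\cdot)\rangle: u,v\in\mathbb R^r\}$. Members of $\Psi_\ell$ are assumed to have finite norm in the model under study. The two unit balls are
$$\mathcal T_\infty=\{T\in\Psi_\ell:\sup|T|\le1\},\qquad \mathcal T_\nu=\{T\in\Psi_\ell:\|T\|_{L^2(\nu)}\le1\}.$$

We adopt the usual measurability convention for empirical processes: each ball has a countable subfamily whose pointwise sequential limits include the whole ball. This holds if $\nabla\ell$ is continuous in $u$, or if $r=1$ and it is right-continuous. At kinks we use the right derivative.

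**Leap and cover.** A set $U\subseteq[P]$ is *detectable* by $\Psi$ if $\mathbb E_\rho[T(y)\prod_{i\in U}T_i(z_i)]\neq0$ for some $T\in\Psi$ and some mean-zero $T_i\in L^2(\mu_x)$. We assume that the detectable sets cover $[P]$.

For $E\subseteq[P]$, let $\mathsf{Leap}(\mu\mid E)$ be the least $k\ge0$ such that $[P]$ can be reached from $E$ by repeatedly adding a detectable set with at most $k$ new elements. Put $\mathsf{Leap}(\mu)=\mathsf{Leap}(\mu\mid\emptyset)$. Let $\mathsf{Cover}(\mu)$ be the least $k$ such that the detectable sets of size at most $k$ cover $[P]$. A subscript $\ell$ or $\mathsf{SQ}$ names the test functions.

For every junta and small constant $\tau$, $O(d^{\mathsf{Leap}})$ adaptive or $O(d^{\mathsf{Cover}})$ non-adaptive queries suffice [JMS24, Theorem 5.1]. This holds in both models, since $T_i$, and $T$ in the $\mathsf{SQ}$ case, can be approximated by bounded functions.

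## 3 Main Result: Characterizing When the Leap Is a Lower Bound

A class $\mathcal T$ is *universal Glivenko–Cantelli* if, for every law $Q$ on $\mathcal Y$ and i.i.d. $y^l\sim Q$,
$$\sup_{T\in\mathcal T}\Big|\frac1m\sum_{l\le m}T(y^l)-\int T\,\mathrm dQ\Big|\to0\quad\text{almost surely}.$$

**Theorem 3.1 (Dichotomy).** *Let $\ell$ be any loss, and work in the $L^\infty$ model.*

*(a) Suppose $\mathcal T_\infty$ is universal Glivenko–Cantelli. For every junta problem $\mu$ and every $\tau>0$ there is $c>0$, independent of $d$, such that adaptive $\mathsf{DLQ}_\ell$ learners need $c\,d^{\mathsf{Leap}_\ell(\mu)}$ queries and non-adaptive ones need $c\,d^{\mathsf{Cover}_\ell(\mu)}$ queries.*

*(b) Otherwise there is $\tau>0$ such that, for every $k$, some junta problem with $\mathsf{Leap}_\ell=\mathsf{Cover}_\ell=k$ is learned in every dimension $d$ by $\lceil2k\log_2d\rceil$ non-adaptive $\mathsf{DLQ}_\ell$ queries of tolerance $\tau$.*

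Thus a loss that beats the leap bound at constant tolerance on one junta, by any unbounded factor, beats it exponentially on juntas of every leap. The proof is in Appendix B.

### 3.1 All tolerances and both normalizations

The *pseudo-dimension* of $\Psi_\ell$ is the VC dimension of its subgraphs. Set $\Gamma=1$ in the $L^\infty$ model. In the $L^2$ model, set
$$\Gamma=\Gamma(\ell,\nu)=\int\sup_{T\in\mathcal T_\nu}T(y)^2\,\nu(\mathrm dy).$$
This integral is known as the total sensitivity of a function class [LS10]. It depends on the junta only through $\nu$.

**Theorem 3.2.** *There is an absolute constant $C$ such that the following hold.*

*(a) Let $\Psi_\ell$ have pseudo-dimension at most $V$, where $V\ge1$, and let $d\ge CP^3V$. In either model, a successful $\mathsf{DLQ}_\ell$ learner for any junta problem $\mu$ satisfies*
$$\frac q{\tau^2}\ \ge\ \frac1\Gamma\Big(\frac d{CP^3V}\Big)^{k}.$$
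*Here $k=\mathsf{Leap}_\ell(\mu)$ for adaptive learners and $k=\mathsf{Cover}_\ell(\mu)$ for non-adaptive ones.*

*(b) Let $\ell$ be any loss with $\Gamma(\ell,\nu)=\infty$. For every $k$, some junta problem with label law $\nu$ and $\mathsf{Leap}_\ell=k$ is learned in the $L^2$ model by one query, at any tolerance.*

*(c) For all $k\le m\le d$, there are a loss of pseudo-dimension $O(m)$ and a junta problem with $P=\mathsf{Leap}_\ell=k$ and $\Gamma=1$ that is learned, in either model, by $(3kd/m)^k+\lceil2k\log_2d\rceil$ queries of tolerance $1/4$.*

Parts (a) and (b) give an exact criterion in the model of [JMS24]. For a loss of finite pseudo-dimension, their theorem extends to all juntas with label law $\nu$ if and only if $\Gamma(\ell,\nu)<\infty$. Since $C$ is absolute, the link, the noise level and $P$ may all vary with $d$. The proof is in Appendix C.

**Remark 3.3.** The Glivenko–Cantelli property alone does not give the trade-off in (a). Appendix C exhibits a loss covered by Theorem 3.1(a) for which juntas of every leap are learned with $q/\tau^2=O(\log^3d)$. So $\tau$ must be fixed in Theorem 3.1.

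### 3.2 Unrestricted statistical queries

Define the *exposed* coordinates in the two models by
$$
\begin{aligned}
E_\infty&=\{i:\ \rho\text{ is not absolutely continuous with respect to }\rho_{[P]\setminus i}\},\\
E_2&=\{i:\ \rho-\rho_{[P]\setminus i}\text{ has no density in }L^2(\rho_\emptyset)\}.
\end{aligned}
$$

**Theorem 3.4.** *Let $\mu$ be any junta problem, let $p\in\{2,\infty\}$, and put $k=\mathsf{Leap}_{\mathsf{SQ}}(\mu\mid E_p)$. For every sufficiently small fixed $\tau$, the optimal number of adaptive statistical queries in the $L^p$ model is $\Theta(d^k)$ if $k\ge1$, and $O(\log d)$ if $k=0$. If $p=2$ and $k\ge1$, then $q/\tau^2=\Omega(d^k)$ at every tolerance.*

The adaptive $\mathsf{SQ}$ theorem of [JMS24] is a case in which no coordinate is exposed. The noiseless algorithm of [VW19], applied to $y_1$, is a case in which all are. The proof is in Appendix D.

### 3.3 Exponents beyond the Glivenko–Cantelli case

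In view of Theorem 3.4, one might expect every loss to have some modified leap as its exponent. The next result rules this out.

Let $\mathcal F$ be a family of $k$-uniform hypergraphs, each with at least two edges and no isolated vertex. Let $\mathrm{ex}(d)$ be the largest number of edges in an $\mathcal F$-free $k$-uniform hypergraph on $d$ vertices.

**Theorem 3.5.** *For each $k\ge2$ there is a junta problem with $P=k$ such that, for every $\mathcal F$, some loss $\ell$ has $\mathsf{Leap}_\ell=k$ and the following complexity in the $L^\infty$ model:*

- *$O(d^k\log d/\mathrm{ex}(d))$ adaptive queries of tolerance $1/3$ suffice;*
- *every learner has $q/\tau^2=\Omega\big(d^k/(\mathrm{ex}(d)\log^kd)\big)$.*

*In particular, for every real $\beta>0$, some fixed loss and fixed junta problem have complexity $\tilde\Theta(d^\beta)$.*

For example, forbidding the $4$-cycle gives a two-coordinate junta of complexity $\tilde\Theta(\sqrt d)$. A formula for the exponent of every loss would determine every hypergraph Turán exponent. The proof is in Appendix E.

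## 4 Relationship Between Standard Losses and SQ

The statements of this section are proved in Appendix F.

**Proposition 4.1 (Standard losses).**

*(a) Suppose the labels are real vectors and $\nabla\ell$ is built from finitely many arithmetic operations, comparisons, exponentials and logarithms. Then $\Psi_\ell$ has finite pseudo-dimension. This covers the $\ell_p$, Huber, quantile, hinge, logistic, exponential and cross-entropy losses.*

*(b) The $\ell_1$ loss has $\Gamma=1$ for every $\nu$. For $p>1$, the loss $|u-y|^p$ has $\Gamma<\infty$ whenever $\mathbb E|y|^{2p-2}<\infty$ and $\nu$ is not a point mass.*

*(c) The hinge and exponential losses have $\Gamma=\infty$ for $\nu=\mathrm{Unif}[1,2]$.*

By [JMS24, Theorem 6.3], the $\ell_1$, hinge and exponential losses detect the same sets as $\mathsf{SQ}$ on bounded labels. Without (1), they nevertheless behave very differently in the $L^2$ model. The $\ell_1$ loss obeys the leap bound on every junta, while the other two can learn a junta of any leap with one query.

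The $\ell_1$ loss also separates sharply from $\mathsf{SQ}$. Take $y_1$ with $k=\lfloor d^{1/4}\rfloor$. By Theorem 3.2(a), bounded gradient queries on any fixed loss from Proposition 4.1(a) need $q/\tau^2\ge\exp(\Omega(d^{1/4}\log d))$. On the other hand, one sample determines $S_*$ almost surely, so $O(k\log d)$ statistical queries find it by bisection.

The next loss shows that analyticity does not suffice in either model.

**Proposition 4.2 (An analytic counterexample).** *Let $\mathcal Y=[0,1]$, let $g(t,y)=e^t(2+\cos ty)$, and put*
$$\ell(u,y)=\int_y^u\big(g(t,y)-g(y,y)\big)\,\mathrm dt.$$
*This loss is analytic, strictly convex in $u$, and minimized at $u=y$. It falls under Theorem 3.1(b).*

Finally, additive noise does not guarantee (1).

**Proposition 4.3 (Gaussian noise).** *Let $z\sim\mathsf N(0,I_P)$ and $y=h(z)+\mathsf N(0,1)$, where $h$ is a polynomial of degree at least two. Then (1) fails and $E_2\ne\emptyset$, while $E_\infty=\emptyset$.*

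For $y_2$, symmetry gives $E_2=\{1,2\}$, and $\mathbb E[y^2(z_i^2-1)]\ne0$ gives leap one. This yields the second row of Table 1.

## 5 Conclusion and Outlook

The leap lower bound was known as a consequence of noise in the labels. We showed that it also follows from uniform convergence of the loss gradients, and that for bounded queries of fixed tolerance this condition is necessary. For the standard losses, the bound therefore holds for all links, noisy or not, whenever the queries are bounded.

**Query cost versus running time.** The fast learners constructed here use models that search long lists or resolve extremely rare events. They mark the limits of query lower bounds and are not proposed as efficient algorithms. As in [JMS24], the lower bounds concern worst-case answers rather than sampling noise.

**Remaining cases.** We have not characterized the $L^2$ model for losses of infinite pseudo-dimension with $\Gamma<\infty$. The non-adaptive analogue of Theorem 3.4 is also left open, because a single query may locate exposed coordinates from the sample and then use them.

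## A Preliminaries

**Hoeffding components.** For $A\subseteq[P]$, let $\kappa^A_z$ be the law of $y$ given $z_A$, obtained by integrating the link over the other coordinates. Put $h_T^A(z)=\int T\,\mathrm d\kappa_z^A$. The Hoeffding decomposition reads
$$h_T^A=\sum_{U\subseteq A}\hat h_T^U.$$
Products of mean-zero functions of the $z_i$, $i\in U$, span a dense subspace of the $U$-th Hoeffding space. Hence $U$ is undetectable if and only if $\hat h_T^U=0$ almost surely for each test function $T$.

If $T$ ranges over $\mathcal T_\infty$, or over $\mathcal T_\nu$ with $\Gamma<\infty$, one null set serves all $T$. To see this, take a union over the countable dense subfamily and use dominated convergence. We may therefore let $T$ depend on $x$.

**A hard subfamily.** Let $k\ge1$ be the exponent to be proved. We choose $K\subseteq R\subsetneq[P]$ such that
$$\text{every detectable }U\not\subseteq R\text{ has }|U\setminus K|\ge k.\tag{2}$$

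- For adaptive learners, start from $\emptyset$, or from $E_p$ in Theorem 3.4. Add detectable sets with fewer than $k$ new elements until nothing changes. Call the result $K$, and put $R=K$.
- For non-adaptive learners, take a coordinate $i$ that lies in no detectable set of size below $k$. Put $K=\emptyset$ and $R=[P]\setminus\{i\}$.

Since the detectable sets cover $[P]$, we have $k\le P-|K|$.

Let $B_1,\dots,B_P\subseteq[d]$ be disjoint blocks of size $n=\lfloor d/P\rfloor\ge2$. Fix $b_i\in B_i$ for $i\in K$. Let $\mathcal S$ consist of the $s$ with $s(i)=b_i$ for $i\in K$ and $s(i)\in B_i$ for $i\notin K$. Let $\mathcal D_s^R$ be the law with $x\sim\mu_x^d$ and $y\sim\kappa^R_{x_s}$, and put
$$\delta_s(\phi)=\mathbb E_{\mathcal D_s}\phi-\mathbb E_{\mathcal D_s^R}\phi.$$
Comparing with partially decoupled laws in this way follows [JMS24].

**Lemma A.1.** *Suppose that for every query, at most an $\epsilon$ fraction of $s\in\mathcal S$ have $|\delta_s(\phi)|>\tau\|\phi\|$. Then $q\ge1/(2\epsilon)$. In particular, if the average of $\delta_s(\phi)^2$ over $\mathcal S$ is always at most $W\|\phi\|^2$, then $q/\tau^2\ge1/(2W)$.*

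*Proof.* Answer each query by $\mathbb E_{\mathcal D^R_s}\phi$. In the adaptive case these answers do not depend on $s$. So in both cases the list of queries does not depend on $s$. If $q\epsilon<1/2$, all answers are valid for more than half of the $s\in\mathcal S$.

Fix $i\notin R$, and partition $\mathcal S$ into lines on which only $s(i)$ varies. Each line has $n\ge2$ points, so some line contains two such $s$. They receive the same answers and have different supports, so the learner fails on one of them. The last claim follows from Markov's inequality. ∎

A *sunflower* with $m$ petals and core $J\subseteq[P]\setminus K$ is a list $s^1,\dots,s^m\in\mathcal S$ whose members agree on $K\cup J$ and take pairwise distinct values at every other position.

**Lemma A.2.** *Suppose $|\frac1m\sum_l\delta_{s^l}(\phi)|\le\tau\|\phi\|$ for every query and every sunflower with $m$ petals and $|J|<k$. Then $q\ge\frac14(n/Pm)^k$.*

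*Proof.* We claim that a set $\mathcal B\subseteq\mathcal S$ containing no such sunflower has density at most $(Pm/n)^k$. We induct on $k\le P-|K|$, for all $K$ at once. The case $k=0$ is trivial.

For $k\ge1$, take a maximal sunflower in $\mathcal B$ with empty core. It has fewer than $m$ petals, and each member of $\mathcal B$ agrees with one of them at some position $i\notin K$. So $\mathcal B$ is covered by at most $Pm$ slices $\{s(i)=b\}$, each of density $1/n$. Within a slice, with $K\cup\{i\}$ in place of $K$, the set $\mathcal B$ has no $m$-petal sunflower with core smaller than $k-1$. The claim follows.

By hypothesis, the claim applies to $\{s:\delta_s>\tau\|\phi\|\}$ and to $\{s:\delta_s<-\tau\|\phi\|\}$. Now use Lemma A.1. ∎

**Three further facts.** First, let $Z_1,\dots,Z_M$ be polynomials of degree at most $j$ in independent uniform signs. Bonami's inequality $\|Z\|_p\le(p-1)^{j/2}\|Z\|_2$ for $p\ge2$ [OD14, Theorem 9.21], applied with $p=2+\log M$, gives
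$$\big\|\max_i|Z_i|\big\|_2\le e\,(2+\log M)^{j/2}\max_i\|Z_i\|_2.\tag{3}$$

Second, there are $\lceil2k\log_2d\rceil$ sets $G\subseteq[d]$ such that the parities of $|G\cap S|$ determine every $k$-set $S$. Indeed, a random $G$ separates a given pair of sets with probability $1/2$, and there are fewer than $d^{2k}$ pairs.

Third, any sequence $T_1,T_2,\dots$ of bounded functions defines a loss
$$\ell(u,y)=\int_0^uT_{\lfloor t\rfloor}(y)\,\mathrm dt,\tag{4}$$
where undefined $T_j$ are zero. Its test functions are the scalar multiples of the $T_j$.

## B Proof of Theorem 3.1

**Part (a).** Let $\|\phi\|\le1$, so that $T_x=\phi(\cdot,x)\in\mathcal T_\infty$ for every $x$. Fix a sunflower with $|J|<k$. Given $x$, draw $y^l\sim\mu_{y|x_{s^l}}$ and $\tilde y^l\sim\kappa^R_{x_{s^l}}$, all independently. Then
$$\frac1m\sum_l\delta_{s^l}(\phi)=\mathbb E\Big[\frac1m\sum_lT_x(y^l)-\frac1m\sum_lT_x(\tilde y^l)\Big].$$

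Let $w$ be the common restriction of the $x_{s^l}$ to $K\cup J$. Outside these positions the petals use disjoint coordinates of $x$. So, given $w$, the $y^l$ are i.i.d. with law $Q_w=\kappa_w^{K\cup J}$, and the $\tilde y^l$ are i.i.d. with law $\tilde Q_w=\kappa_w^{(K\cup J)\cap R}$. By (2), for almost every $w$ and all $T\in\mathcal T_\infty$,
$$\int T\,\mathrm dQ_w-\int T\,\mathrm d\tilde Q_w=\sum_{U\subseteq K\cup J,\ U\not\subseteq R}\hat h_T^U(w)=0.$$
Therefore
$$\Big|\frac1m\sum_l\delta_{s^l}(\phi)\Big|\le\mathbb E\sup_{T\in\mathcal T_\infty}\Big|\frac1m\sum_lT(y^l)-\int T\,\mathrm dQ_w\Big|+\mathbb E\sup_{T\in\mathcal T_\infty}\Big|\frac1m\sum_lT(\tilde y^l)-\int T\,\mathrm d\tilde Q_w\Big|.$$

The right side does not depend on $d$ or $\phi$, and it depends on the sunflower only through $m$ and $J$. It tends to zero as $m\to\infty$, by the Glivenko–Cantelli property for each $w$ and bounded convergence. Choose $m$ so that it is at most $\tau$ for each of the finitely many $J$. Lemma A.2 completes the proof.

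**Part (b).** We use [vH13, Theorem 1.3]. For a uniformly bounded class of Borel functions on a Polish space with a countable pointwise dense subfamily, the following are equivalent:

1. The class is universal Glivenko–Cantelli.
2. It is totally bounded in $L^1(Q)$ for every law $Q$.
3. There are no levels $\alpha<\beta$ and members $T_1,T_2,\dots$ such that every $w\in\{\pm1\}^{\mathbb N}$ admits a point $y$ with
$$T_j(y)>\beta\text{ whenever }w_j=1,\qquad T_j(y)<\alpha\text{ whenever }w_j=-1.\tag{5}$$

So $\mathcal T_\infty$ contains such a sequence. The pairs $(w,y)$ satisfying (5) form a Borel set with nonempty sections. By the Jankov–von Neumann theorem [Kec95, Theorem 18.1], it has a universally measurable selector. Changing the selector on a null set gives a Borel map $\pi$ such that $y=\pi(w)$ satisfies (5) for almost every uniform $w$.

Let $\mu_x$ be uniform on $\{\pm1\}^{\mathbb N}$, let $P=k$, and put
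$$y=\pi(z_1\odot\dots\odot z_k),$$
where $\odot$ is the entrywise product. The label is independent of any $k-1$ coordinates. Also $\mathbb E[T_1(y)\prod_iz_{i,1}]\ge(\beta-\alpha)/2$. So $[k]$ is the only nonempty detectable set, and both exponents equal $k$.

For $G\subseteq[d]$, let $j(x)$ be the first index $j$ such that $\{b:x_{b,j}=-1\}=G$. It exists almost surely. The function $\phi(y,x)=T_{j(x)}(y)$ is a $\mathsf{DLQ}_\ell$ query of norm at most one. Under $\mathcal D_{s_*}$, it is almost surely above $\beta$ if $|G\cap S_*|$ is even, and below $\alpha$ otherwise. Tolerance $(\beta-\alpha)/2$ therefore reveals this parity, and $\lceil2k\log_2d\rceil$ fixed parities determine $S_*$. ∎

## C Proof of Theorem 3.2

### C.1 Part (a)

Assume $\Gamma<\infty$. Write $\phi(y,x)=g(x)T_x(y)$ with $T_x$ in the relevant unit ball $\mathcal T$. In the $L^\infty$ model take $g=\|\phi\|+\eta$, and in the $L^2$ model take $g(x)=\|\phi(\cdot,x)\|_{L^2(\nu)}+\eta$. In both cases $\mathbb Eg^2\to\|\phi\|^2$ as $\eta\downarrow0$. The envelope $F=\sup_{T\in\mathcal T}|T|$ satisfies $\int F^2\mathrm d\nu\le\Gamma$.

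**Decomposing $\delta_s$.** For $J\subseteq[P]\setminus K$, put
$$\Delta_T^J=\sum_{U:\,U\setminus K=J}\hat h_T^U=\sum_{A\subseteq J}(-1)^{|J\setminus A|}h_T^{K\cup A}.$$
Then $h_T^{[P]}-h_T^R=\sum_{J\not\subseteq R}\Delta_T^J$. By (2), the terms with $|J|<k$ vanish. Hence
$$\delta_s(\phi)=\sum_{J\not\subseteq R,\ |J|\ge k}\delta^J_{s|_J},\qquad\delta^J_{s|_J}=\mathbb E\big[g(x)\Delta^J_{T_x}(x_s)\big].$$
We will show that, for an absolute constant $C_1$ and $j=|J|$,
$$\sum_{t\in\prod_{i\in J}B_i}(\delta_t^J)^2\le(C_1jV)^j\,\Gamma\,\mathbb Eg^2.\tag{6}$$

**Symmetrization.** Fix real weights with $\sum_t\alpha_t^2=1$, and let $x'$ be an independent copy of $x$. For $A\subseteq J$, let $z^{t,A}$ have coordinates $x_{b_i}$ for $i\in K$, $x_{t(i)}$ for $i\in A$, and $x'_{t(i)}$ for $i\in J\setminus A$. Put
$$D_t(T)=\sum_{A\subseteq J}(-1)^{|J\setminus A|}h_T^{K\cup J}(z^{t,A}).$$
Averaging $D_t(T)$ over $x'$ gives $\Delta_T^J(x_s)$, for any $s$ with $s|_J=t$. Since $T_x$ does not depend on $x'$, Cauchy–Schwarz gives
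$$\Big(\sum_t\alpha_t\delta_t^J\Big)^2\le\mathbb Eg^2\cdot\mathbb E\Big(\sum_t\alpha_tD_t(T_x)\Big)^2.\tag{7}$$

Take independent uniform signs $\varepsilon_b$ for $b\in\bigcup_{i\in J}B_i$, and exchange $x_b$ with $x_b'$ when $\varepsilon_b=-1$. This preserves the law of $(x,x')$. It multiplies $D_t(T)$ by $\varepsilon_t=\prod_{i\in J}\varepsilon_{t(i)}$. It replaces $T_x$ by a member of a finite set $\mathcal T'\subseteq\mathcal T$ determined by $(x,x')$. The last expectation in (7) is thus at most
$$\mathbb E_{x,x'}\mathbb E_\varepsilon\max_{T\in\mathcal T'}Z(T)^2,\qquad Z(T)=\sum_t\alpha_t\varepsilon_tD_t(T).$$

**Chaining.** Fix $(x,x')$, and define a probability measure on $\mathcal Y$ by
$$Q=2^{-j}\sum_t\sum_{A\subseteq J}\alpha_t^2\,\kappa^{K\cup J}_{z^{t,A}}.$$
Each $z^{t,A}$ has the product law, so $\mathbb E_{x,x'}\|F\|_{L^2(Q)}^2=\int F^2\mathrm d\nu\le\Gamma$. The variable $Z(T)$ is linear in $T$ and has degree $j$ in $\varepsilon$. By Cauchy–Schwarz and Jensen,
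$$\mathbb E_\varepsilon Z(T)^2=\sum_t\alpha_t^2D_t(T)^2\le4^j\|T\|^2_{L^2(Q)}.$$

For each integer $l\ge1$, a class of pseudo-dimension at most $V$ with envelope $F$ has a net in $L^2(Q)$ of radius $2^{-l}\|F\|_{L^2(Q)}$ and size at most $e^{C_0Vl}$, with $C_0$ absolute [vdVW96, Theorem 2.6.7]. Let $\pi_lT$ be a nearest net point, and put $\pi_0T=0$. Then
$$Z(T)=\sum_{l\ge1}Z(\pi_lT-\pi_{l-1}T).$$
At level $l$ there are at most $e^{2C_0Vl}$ differences, each of norm at most $3\cdot2^{-l}\|F\|_{L^2(Q)}$. By (3),
$$\Big\|\max_{T\in\mathcal T'}|Z(T)|\Big\|_2\le3e\,2^j\|F\|_{L^2(Q)}\sum_{l\ge1}2^{-l}(2+2C_0Vl)^{j/2}\le(C_1jV)^{j/2}\|F\|_{L^2(Q)}.$$
The last step uses $l^{j/2}\le j^{j/2}e^{l/2}$ and $\sqrt e<2$. Square this bound, average over $(x,x')$, insert it in (7), and maximize over $\alpha$. This proves (6).

**Summing over $J$.** By (6) and the triangle inequality, the root mean square of $\delta_s$ over $\mathcal S$ is at most $(\Gamma\,\mathbb Eg^2)^{1/2}$ times
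$$\sum_{j\ge k}\binom Pj\Big(\frac{C_1jV}n\Big)^{j/2}\le\sum_{j\ge k}\Big(\frac{2e^2C_1P^3V}d\Big)^{j/2}\le2\Big(\frac{2e^2C_1P^3V}d\Big)^{k/2}.$$
Here we used $\binom Pj\le(eP/j)^j$, $n\ge d/2P$, and $d\ge CP^3V$ with $C=16e^2C_1$. Let $\eta\downarrow0$ and apply Lemma A.1. ∎

### C.2 Part (b)

Let $x_b=(w_b,r_b)$ be uniform on $[0,1)^2$. Let $\pi:[0,1)\to\mathcal Y$ push Lebesgue measure to $\nu$. For a $k$-set $S$, put $Y_S=\pi(\sum_{b\in S}w_b\bmod1)$, and let the label be $Y_{S_*}$. The $Y_S$ are pairwise independent with law $\nu$.

The label is independent of any $k-1$ relevant coordinates. Some $T\in\mathcal T_\nu$ is not almost surely constant, since otherwise $\Gamma\le1$. Hence $[k]$ is the only nonempty detectable set.

Let $T_1,T_2,\dots$ be the countable dense subfamily of $\mathcal T_\nu$. By monotone convergence, the finite number $\Lambda=\int\max_{j\le M}T_j^2\,\mathrm d\nu$ tends to infinity with $M$. Let $j(y)$ be the first index attaining the maximum at $y$, and put
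$$\psi(y,y')=T_{j(y')}(y')\,T_{j(y')}(y).$$
Then $\mathbb E\psi(y,y)=\Lambda$, while $\mathbb E\psi(y,y')^2\le\Lambda$ for independent $y,y'\sim\nu$.

List the $k$-sets as $S_1,\dots,S_N$, put $I=1+\lfloor Nr_1\rfloor$, and query
$$\phi(y,x)=I\cdot\psi(y,Y_{S_I}).$$
For each $x$ this is a multiple of one $T_j$, so it is a $\mathsf{DLQ}_\ell$ query. Its norm is at most $N\sqrt\Lambda$. If $S_*=S_a$, pairwise independence shows that its mean is within $N\sqrt\Lambda$ of $a\Lambda/N$. Once $\sqrt\Lambda>2(1+\tau)N^2$, the answer determines $a$. ∎

### C.3 Part (c) and Remark 3.3

Let $\mathcal X=\mathcal Y=\{\pm1\}^{2^m}$, with $\mu_x$ uniform and $y=z_1\odot\dots\odot z_k$. Use the loss (4) with $T_j(y)=y_j$. The leap is $k$ and $\Gamma=1$. On $D$ points, the subgraphs of the multiples of one $T_j$ give at most $2D+1$ patterns. Shattering thus requires $2^D\le2^m(2D+1)$, so the pseudo-dimension is $O(m)$.

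Split $[d]$ into at most $3kd/m$ groups of size at most $m/k$. Let $B$ be a union of at most $k$ groups, and let $G\subseteq B$. Let $j(x)$ be the first $j$ with $\{b\in B:x_{b,j}=-1\}=G$. Since $|B|\le m$, it exists with probability $p\ge1-1/e$.

Query $y_{j(x)}$, or zero if there is no such index. The mean is $p(-1)^{|G\cap S_*|}$ if $S_*\subseteq B$, and zero otherwise. Taking $G=\emptyset$, at most $(3kd/m)^k$ queries find a set $B\supseteq S_*$. Parities inside $B$ then find $S_*$. This proves (c).

For Remark 3.3, use the same junta on $\{\pm1\}^{\mathbb N}$, with
$$T_j(y)=1+c_jy_j,\qquad c_j=\frac1{2\log_2\log_2(4j)}.$$
The leap is again $k$. Since $c_j\to0$, the class $\mathcal T_\infty$ is totally bounded in the supremum norm, hence universal Glivenko–Cantelli. With $B=[d]$, the query $T_{j(x)}(y)$ has mean $1+(-1)^{|G\cap S_*|}\mathbb Ec_{j(x)}$. Moreover $\mathbb Ec_{j(x)}\ge c_{2^d}/2=\Omega(1/\log d)$. So $O(\log d)$ queries of tolerance $\Omega(1/\log d)$ suffice. ∎

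## D Proof of Theorem 3.4

### D.1 Lower bounds

Here $k\ge1$ and $R=K\supseteq E_p$. If $|J|<k$, then (2) gives $h_T^{K\cup J}=h_T^K$ almost surely for all bounded $T$. Thus
$$\rho_{K\cup J}=\rho_K\quad\text{whenever }|J|<k.\tag{8}$$

Pass from $K$ to $[P]$ by adding one coordinate at a time, and consider a step from $A$ to $A\cup\{i\}$. Resampling the coordinates outside $A\cup\{i\}$ maps $\rho$ to $\rho_{A\cup i}$ and $\rho_{[P]\setminus i}$ to $\rho_A$. It preserves absolute continuity, and it acts on densities with respect to $\rho_\emptyset$ as a conditional expectation. Since $i\notin E_p$ at every step, we obtain:

- for $p=\infty$, $\rho\ll\rho_K$;
- for $p=2$, $\rho-\rho_K$ has a density in $L^2(\rho_\emptyset)$.

**The case $p=\infty$.** Let $L=\mathrm d\rho/\mathrm d\rho_K$. The law $\mathcal D^K=\mathcal D_s^K$ does not depend on $s\in\mathcal S$, and $\mathcal D_s$ has density $L(y,x_s)$ with respect to it.

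Fix a sunflower with $|J|<k$. Under $\mathcal D^K$, condition on $y$ and on the inputs shared by the petals. The variables $L(y,x_{s^l})$ are then i.i.d., with mean one by (8). Hence
$$\Big|\frac1m\sum_l\delta_{s^l}(\phi)\Big|\le\|\phi\|\ \mathbb E_{\mathcal D^K}\Big|\frac1m\sum_lL(y,x_{s^l})-1\Big|.$$
The expectation does not depend on $d$. It tends to zero as $m\to\infty$, by the $L^1$ law of large numbers and bounded convergence. Apply Lemma A.2.

**The case $p=2$.** This is the second-moment argument of [JMS24], applied to the density $L$ of $\rho-\rho_K$. Holding $y$ fixed, take Hoeffding decompositions $L=\sum_{U\subseteq[P]}L_U$ and $\phi=\sum_{S\subseteq[d]}\phi_S$. By (8), $L_U=0$ when $|U\setminus K|<k$. Orthogonality and Cauchy–Schwarz give
$$\delta_s(\phi)^2\le\|L\|^2\sum_{U:\,|U\setminus K|\ge k}\|\phi_{s(U)}\|^2.$$
The blocks are disjoint, so a given $S$ can appear in this sum for only one $U$, and for at most an $n^{-k}$ fraction of the $s$. Lemma A.1 applies with $W=\|L\|^2n^{-k}$.

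### D.2 Upper bounds

Fix $i\in E_p$ and $G\subseteq[d]$. We build a one-query test that is negative if $G\cap S_*=\emptyset$ and positive if $s_*(i)\in G$. Below, $t$ ranges over the injections $[P]\to[d]$ with $t(i)\in G$.

**The case $p=\infty$.** Choose a set $A$ with $\rho(A)>0=\rho_{[P]\setminus i}(A)$. Delete the points whose section in the direction $z_i$ has positive $\mu_x$-measure. This does not change $\rho(A)$, because the two laws have the same marginal on $(y,z_{-i})$. Every section of $A$ is now null.

Query the indicator that $(y,x_t)\in A$ for some $t$. If $G\cap S_*=\emptyset$, then $x_{t(i)}$ is independent of $y$ and of the other inputs, so the mean is zero. If $s_*(i)\in G$, the mean is at least $\rho(A)$. Any $\tau<\rho(A)/2$ works.

**The case $p=2$.** By the Riesz representation theorem, for every $\Lambda$ there is a bounded $\psi$ with $\|\psi\|_{L^2(\rho_\emptyset)}\le1$ and $\int\psi\,\mathrm d(\rho-\rho_{[P]\setminus i})\ge\Lambda$. Subtracting its average over $z_i$ preserves both inequalities. So we may assume that this average is zero and that $\int\psi\,\mathrm d\rho\ge\Lambda$.

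Query $\sum_t\sigma_t\psi(y,x_t)$ with $\sigma_t\in[-1,1]$. Its norm is at most $d^P$, and its mean is zero if $G\cap S_*=\emptyset$. Choose the $\sigma_t$ independently and uniformly. If $s_*(i)\in G$, the mean is linear in $\sigma_{s_*}$ with slope at least $\Lambda$. Its absolute value is therefore below $\Lambda/(2d^P)$ with probability at most $1/(2d^P)$. By a union bound, one choice of $\sigma$ works for every $s_*$. Take $\Lambda>4\tau d^{2P}$.

**Recovering the support.** By a random choice, there are $O(\log d)$ sets $G$ such that, for every $P$-set $S$ and every $b\notin S$, some $G$ contains $b$ and misses $S$. Run the tests, and keep the coordinates that lie in no negative set. Doing this for each $i\in E_p$ gives a set $\hat S$ with $s_*(E_p)\subseteq\hat S\subseteq S_*$. If $k=0$, we are done.

Otherwise, continue with the search of [JMS24]. For each detectable $U$, fix bounded functions $T,T_i$ witnessing detectability. Query $T(y)\prod_{i\in U}T_i(x_{t(i)})$ for all injections $t:U\to[d]$ with at most $k$ values outside $\hat S$. The mean is zero unless $t(U)\subseteq S_*$, and it is a fixed nonzero constant for $t=s_*|_U$. Add $t(U)$ to $\hat S$ whenever the answer is incompatible with mean zero. For small $\tau$, at most $P$ rounds of $O(d^k)$ queries recover $S_*$. ∎

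## E Proof of Theorem 3.5

**The junta and the loss.** Let $x_b=(a_b,\varepsilon_b)$ be uniform on $\{0,1\}^{\mathbb N}\times\{\pm1\}$. The label for the support $s$ is
$$Y_s=(a_{s(1)},\dots,a_{s(k)},\varepsilon_s),\qquad\varepsilon_s=\prod_i\varepsilon_{s(i)}.$$

Take any $L\ge1$, any $\mathcal F$-free hypergraph $H$ on $\{0,1\}^L$, and any signing $\theta:H\to\{\pm1\}$. Define $T(a_1,\dots,a_k,\varepsilon)=\varepsilon\,\theta(e)$ if the length-$L$ prefixes of $a_1,\dots,a_k$ form an edge $e\in H$, and $T=0$ otherwise. There are countably many such $T$. Let $\ell$ be their loss (4). Each $T(Y_s)$ is odd in every $\varepsilon_{s(i)}$, so $[k]$ is the only detectable set.

**Upper bound.** Let $G$ be an $\mathcal F$-free hypergraph on $[d]$. Given $x$, take the first $L$ at which $a_1,\dots,a_d$ have distinct prefixes. Let $H$ be the image of $G$, and give the image of an edge $S$ the sign $\prod_{b\in S}\varepsilon_b$. The resulting query equals $\mathbf 1[S_*\in G]$ almost surely.

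By a union bound, $O(d^k\log d/\mathrm{ex}(d))$ random relabelings of an extremal hypergraph cover all $k$-sets with positive probability. Query them all. Then bisect one that contains $S_*$, using $O(\log d)$ more queries.

**Lower bound.** Take $K=R=\emptyset$. A query of norm one has the form $g(x)T_x(y)$ with $|g|\le1$. Every $T$ has $\nu$-mean zero, so $\delta_s=\mathbb E[g(x)T_x(Y_s)]$. Fix weights with $\sum_{s\in\mathcal S}\alpha_s^2=1$, and condition on $a_1,\dots,a_d$.

A *cell* at level $L$ is a nonempty set consisting of all $s\in\mathcal S$ whose length-$L$ prefixes form one given $k$-set. The partition of $[d]$ by prefixes refines as $L$ grows, so it takes at most $d$ values. Hence there are at most $d^{k+1}$ distinct cells over all levels. Write $\alpha_c$ for the restriction of $\alpha$ to a cell $c$, and put
$$M=\max_{c:\ \alpha_c\neq0}\frac{|\sum_{s\in c}\alpha_s\varepsilon_s|}{\|\alpha_c\|_2}.$$
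By (3), $\mathbb EM^2=O(\log^kd)$.

For any $(L,H,\theta)$, at most $d$ prefixes occur. So at most $\mathrm{ex}(d)$ cells at level $L$ correspond to edges of $H$. These cells are disjoint, and Cauchy–Schwarz gives
$$\Big|\sum_s\alpha_sT(Y_s)\Big|\le M\sqrt{\mathrm{ex}(d)}.$$
Taking expectations and maximizing over $\alpha$ yields $\sum_s\delta_s^2=O(\mathrm{ex}(d)\log^kd)$. Since $|\mathcal S|=n^k$, Lemma A.1 gives the lower bound.

**All exponents.** Given $\beta>0$, choose $k\ge\beta+1$, and put $\gamma=k-\beta\ge1$ and $A=\max(10,1/\beta)$. Forbid every hypergraph without isolated vertices that has $v$ vertices and more than $Av^\gamma$ edges, for any $v$. Then $\mathrm{ex}(d)\le Ad^\gamma$.

For the reverse bound, include each $k$-subset of $[d]$ independently with probability $d^{-\beta}$. A fixed set of $v$ vertices spans at most $v^\gamma(v/d)^\beta$ edges in expectation. By Chernoff's bound, it spans more than $Av^\gamma$ edges with probability at most
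$$\big((e/A)(v/d)^\beta\big)^{Av^\gamma}\le(e/10)^{10v}(v/d)^v.$$
Multiplying by $\binom dv\le(ed/v)^v$ and summing over $v$ gives less than $1/4$. With probability tending to one there are $\Omega(d^\gamma)$ edges. Hence $\mathrm{ex}(d)=\Theta(d^{k-\beta})$. ∎

## F Proofs of Technical Results

**Proposition 4.1.** (a) The subgraphs $\{(y,t):t<\langle v,\nabla\ell(u,y)\rangle\}$ are traces of a family definable in the real exponential field. That structure is o-minimal [Wil96], and definable families in an o-minimal structure have finite VC dimension [Las92].

(b) For $\ell_1$ we have $|\ell'|\equiv1$, so the envelope equals one. For $p>1$,
$$|\ell'(u,y)|\le p(1+|u|)^{p-1}(1+|y|)^{p-1}.$$
The norm $\|\ell'(u,\cdot)\|_{L^2(\nu)}$ is positive, continuous in $u$, and of order $|u|^{p-1}$ at infinity. It is therefore at least $c(1+|u|)^{p-1}$, and the envelope is $O((1+|y|)^{p-1})$.

(c) For $\ell=e^{-uy}$ and $u>0$, we have $\|\ell'(u,\cdot)\|^2_{L^2(\nu)}\le2e^{-2u}/u$. Taking $u=1/(y-1)$ shows that the squared envelope at $y$ is at least $e^{-2}/(2(y-1))$. For the hinge loss, $\ell'(1/w,y)=-y\mathbf 1[y<w]$ has squared norm at most $4(w-1)$. Letting $w\downarrow y$ gives the lower bound $1/(4(y-1))$. Neither bound is integrable on $[1,2]$. ∎

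**Proposition 4.2.** We have $\ell'(y,y)=0$ and
$$\ell''(u,y)=e^u(2+\cos uy-y\sin uy)\ge(2-\sqrt2)e^u.$$
For $j\ge1$, the function $\frac14e^{-2\pi j}\ell'(2\pi j,\cdot)$ lies in $\mathcal T_\infty$. It differs from $\frac14(2+\cos2\pi jy)$ by $O(e^{-2\pi j})$, uniformly in $y$. Two distinct cosines have squared $L^2[0,1]$ distance one and differ by at most two, so their $L^1[0,1]$ distance is at least $1/2$. Thus $\mathcal T_\infty$ is not totally bounded in $L^1[0,1]$. By van Handel's theorem, it is not universal Glivenko–Cantelli. ∎

**Proposition 4.3.** Let $\varphi$ be the standard normal density. All the $\rho_A$ have positive Lebesgue densities, so $E_\infty=\emptyset$. If $E_2$ were empty, the resampling argument of Appendix D.1 with $K=\emptyset$ would give (1). It remains to show that
$$\int\Big(\frac{\mathrm d\rho}{\mathrm d\rho_\emptyset}\Big)^2\mathrm d\rho_\emptyset=\int_{\mathbb R}\frac{\mathbb E\,\varphi(y-h(z))^2}{\mathbb E\,\varphi(y-h(z))}\,\mathrm dy=\infty.$$

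On some open cone, $|h(z)|\ge c|z|^2$ for large $z$. So $\mathbb Ee^{\lambda|h|}=\infty$ for some $\lambda>0$. Put $m_j=\mathbb P(h\in[j,j+1))$. Call $j\in\mathbb Z$ a *peak* if $m_i\le m_je^{2\lambda|i-j|}$ for all $i$. A peak necessarily has $m_j>0$.

For any $i$, a maximizer $j$ of $m_je^{-2\lambda|j-i|}$ is a peak, by the triangle inequality, and it satisfies $m_i\le e^{-2\lambda|j-i|}$. Finitely many peaks would thus imply $m_i=O(e^{-2\lambda|i|})$, contradicting $\mathbb Ee^{\lambda|h|}=\infty$.

If $j$ is a peak and $y\in[j,j+1)$, the numerator above is at least $\varphi(1)^2m_j$. The denominator is at most
$$m_j\sum_{l\in\mathbb Z}e^{2\lambda|l|}\varphi\big((|l|-1)_+\big)=O(m_j).$$
So each of infinitely many peaks contributes at least a fixed positive amount to the integral. ∎
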